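# Backward stability of a proximal point algorithm for errors of critical size

Claude

*Autonomous unpublished manuscript*

**Abstract** The anchored proximal point algorithm converges to the projection of its anchor onto the zero set $F$ of a maximal monotone operator when the errors are negligible with respect to the anchoring parameters. We consider errors of the same order as these parameters and ask whether they merely displace the anchor. That is, is every weak cluster point the exact projection of an anchor that has moved by at most a constant times the relative error level? The constant may depend on $F$, but not on the operator, the anchor, the error level or the proximal parameters, which tend to infinity. The answer is yes if $F$ is affine or its lineality space has finite codimension $d$, and the worst constant is exponential in $d$. It is no for every non-affine $F$ whose closed barrier cone is not locally compact. This settles the question for all bounded and all centrally symmetric zero sets. A related second order estimate is characterized for arbitrary zero sets.

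**Keywords** Proximal point algorithm · Monotone operator · Nonsummable errors · Backward error · Barrier cone

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A$ is a maximal monotone operator in $H$ with $F:=A^{-1}(0)\neq\emptyset$, and $J_\beta=(I+\beta A)^{-1}$. We write $P_F$, $N_F$, $\iota_F$ and $\sigma$ for the projection, normal cone, indicator function and support function of the closed convex set $F$. Thus $P_Fv=z$ means $v-z\in N_F(z)$, and all resolvents of $N_F=\partial\iota_F$ equal $P_F$. The lineality space and the closed barrier cone of $F$ are

$$L=\{l: F+\mathbb Rl=F\},\qquad B=\overline{\{b:\sigma(b)<\infty\}}.$$

They are related by $B^\perp=L$.

Rockafellar's proximal point algorithm [8] converges weakly when its errors are summable. Kamimura and Takahashi [5] and Xu [12] obtained strong convergence to $P_Fu$ for the version with an anchor $u$,

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n,\quad n\ge0, \tag{1}$$

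where

$$\alpha_n\in(0,1),\quad \alpha_n\to0,\quad \sum\alpha_n=\infty,\quad 0<\beta_n\to\infty. \tag{2}$$

Boikanyo and Moroşanu [3] showed that summability can be replaced by $\|e_n\|/\alpha_n\to0$, and Wang and Cui [10] then allowed any $\beta_n$ bounded away from zero. We are concerned with the borderline case

$$\limsup_{n\to\infty}\|e_n\|/\alpha_n\le\delta,\qquad 0<\delta<\infty. \tag{3}$$

Here the argument of [3] still gives $\limsup\|x_n-P_Fu\|\le\delta$. Results on persistent errors, such as those of Zaslavski [13] and of Le, Mordukhovich and Théra [6], likewise estimate how far the iterates are from solving the given problem.

The proof in [3] suggests a different question, since it treats step $n$ as an exact step with anchor $u+e_n/\alpha_n$. If these anchors are all equal to $u'$, the limit is $P_Fu'$. *If they fluctuate, does the algorithm still solve a nearby problem exactly?* This is backward stability in the sense of numerical analysis [4]. It says much more than the forward estimate, because $P_F$ may collapse a ball around $u$ onto a face or a vertex of $F$.

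Define the backward error of $z\in F$ by

$$\Delta(u,z)=\min\{\|u'-u\|:P_Fu'=z\}=\operatorname{dist}(u-z,N_F(z)).$$

Fix any $\{\alpha_n\}$ as in (2). Let $K(F)$ be the supremum of $\Delta(u,z)/\delta$ over all $A$ with zero set $F$, all $u,x_0,\delta,\{\beta_n\},\{e_n\}$ satisfying (2) and (3), and all weak cluster points $z$ of $\{x_n\}$.

Our purpose is to decide when $K(F)$ is finite. Theorem 1 does this for all $F$ except the non-affine sets for which $B$ is infinite dimensional and locally compact. Theorem 2 shows that the worst constant in $\mathbb R^d$ is exponential in $d$. We know of no earlier backward error analysis of (1).

Some of the ideas come from elsewhere. Lemma 2 uses averages over final segments, as in the last-iterate analysis of Shamir and Zhang [9], and a Gram matrix argument related to Rankin's bound [7]. The closest dimension-dependent estimates known to us are those of Beretta, Cesari, Colomboni and Paudice [2], for function values in the subgradient method. Widely separated time scales, used in Theorem 1(b), also underlie Baillon's theorem [1] on linear evolution equations. The path in Theorem 2 is inspired by Whitney's example [11].

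## 2 Main results

After a translation we assume $0\in F$, so that $\sigma\ge0$. With $w_n=e_n/\alpha_n$ and $y_n=J_{\beta_n}x_n$, algorithm (1) becomes

$$y_{n+1}=J_{\beta_{n+1}}\big((1-\alpha_n)y_n+\alpha_n(u+w_n)\big). \tag{4}$$

Since $\|x_{n+1}\|\le(1-\alpha_n)\|x_n\|+\alpha_n\|u+w_n\|$, both sequences are bounded and $x_{n+1}-y_n\to0$. Hence they have the same weak cluster points. These lie in $F$, because $Ay_n\ni(x_n-y_n)/\beta_n\to0$. Monotonicity also gives

$$\langle x_n-y_n,y_n-p\rangle\ge0\quad\text{for all }p\in F. \tag{5}$$

We shall use the numbers $h_n=\alpha_n/(1-\alpha_n)$ and the closed set

$$\Sigma=\{b:\|b\|\le1,\ \sigma(b)\le1\}.$$

Three lemmas are needed.

**Lemma 1** [12]. *If $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$ with $\limsup b_n\le0$, then $s_n\to0$.*

**Lemma 2** *Let $\phi$ be a proper convex function on $\mathbb R^d$, $d\ge1$. Let $g_k\in\partial\phi(z_k)$ for $0\le k\le N$, with $g_0=0$ and*

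$$z_k-z_{k-1}=\tau_k(w_k-g_k),\qquad \tau_k>0,\quad\|w_k\|\le\delta\quad(1\le k\le N).$$

*Then $\|g_N\|^2\le(1+4^{8d+2})\delta^2$.*

*Proof* We may assume $N\ge1$, $\delta=1$, $z_N=0$ and $\phi(0)=0$. For $k<N$ put

$$t_k=\sum_{j>k}\tau_j,\quad v_k=\frac{z_k}{t_k},\quad Q_k=\frac{2\phi(z_k)}{t_k}-\|v_k\|^2,\quad \varepsilon_k=\langle g_k,v_k\rangle-\frac{\phi(z_k)}{t_k}\ge0.$$

Then

$$D_k:=\|g_k\|^2-Q_k=\|g_k-v_k\|^2+2\varepsil_k\ge0,$$

so $Q_0\le0$. With $\lambda_k=\tau_k/t_{k-1}$ we have $v_{k-1}=(1-\lambda_k)v_k+\lambda_k(g_k-w_k)$ and $\phi(z_{k-1})\ge\phi(z_k)+\tau_k\langle g_k,g_k-w_k\rangle$. Convexity of the squared norm yields

$$Q_{k-1}\ge(1-\lambda_k)Q_k+\lambda_k(\|g_k\|^2-1)=Q_k+\lambda_k(D_k-1). \tag{6}$$

For $k=N$, where $\lambda_N=1$, the same calculation gives $Q_{N-1}\ge\|g_N\|^2-1$.

Suppose that $Q_{N-1}>4^{8d+2}$. For $1\le i\le8d$ let $\rho_i=2^{i+2}$, and let $k=k(i)$ be the first index with $Q_k>\rho_i^2$. By (6), $D_k<1$, and then $\rho_i^2\ge Q_{k-1}\ge Q_k+D_k-1$. Therefore

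$$\rho_i^2<\|g_k\|^2\le\rho_i^2+1,\qquad\|g_k-v_k\|<1,\qquad\varepsilon_k<\tfrac12.$$

Let $\theta_i=v_k/\|v_k\|$. If $j>i$ and $l=k(j)$, then $t_l\le t_k$. The subgradient inequality at $z_l$, tested at $z_k$, gives

$$\langle g_l,v_k\rangle\le\phi(z_k)/t_k+\varepsilon_l\le\langle g_k,v_k\rangle+\tfrac12 .$$

Hence $\langle\theta_i,\theta_j\rangle\le(\rho_i+2)/(\rho_j-1)\le\frac43\,2^{i-j}$.

So the positive entries in each row of the Gram matrix $G$ of the $\theta_i$ add up to at most $11/3$. As $G$ is positive semidefinite, for every $\xi\in\mathbb R^{8d}$,

$$\sum G_{ij}\xi_i\xi_j\le\sum G_{ij}(\xi_i\xi_j+|\xi_i\xi_j|)\le2\sum G_{ij}^+|\xi_i\xi_j|\le\tfrac{22}3\|\xi\|^2 .$$

This is impossible, since $G$ has trace $8d$ and rank at most $d$. □

**Lemma 3** *Let $C_0\supset C_1\supset\cdots$ be closed convex sets with intersection $F$, and let $a_n\in H$, $\varepsilon_n>0$. There are a Lipschitz convex function $\phi$ with set of minimizers $F$, and numbers $\beta_n\to\infty$, such that the resolvents of $\partial\phi$ satisfy $\|J_{\beta_n}a_n-P_{C_n}a_n\|\le\varepsilon_n$ for all $n$.*

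*Proof* Set $\mu_0=1$ and define

$$\beta_n=n+1+\operatorname{dist}(a_n,C_n)/\mu_n,\qquad \mu_{n+1}=\tfrac12\min\{\mu_n,\varepsilon_n/\beta_n\}.$$

Let $\phi=\sum_k\mu_k\operatorname{dist}(\cdot,C_k)$. At $p=P_{C_n}a_n$, the terms with $k<n$ have the subgradient $0$, and the $n$th term has the subgradient $(a_n-p)/\beta_n$. The remaining sum has a subgradient $g$ with $\|g\|\le2\mu_{n+1}\le\varepsilon_n/\beta_n$. Thus $p=J_{\beta_n}(a_n+\beta_ng)$, and the claim follows from nonexpansiveness. □

**Theorem 1** *Let $F\subset H$ be nonempty, closed and convex.*

*(a) If $F$ is affine, then $K(F)\le1$. If $L$ has finite codimension $d$, then $K(F)\le2^{8d+3}$.*

*(b) If $F$ is not affine and $B$ is not locally compact, then $K(F)=\infty$. This remains true if $A$ is restricted to subdifferentials.*

*Proof* Steps 1–3 prove (a), and Steps 4 and 5 prove (b).

**Step 1:** The component along $L$.

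Replacing $p$ in (5) by $p+tl$, with $l\in L$ and $t\in\mathbb R$, shows that $x_n-y_n\perp L$. Hence

$$P_L(x_{n+1}-u)=(1-\alpha_n)P_L(x_n-u)+\alpha_nP_Lw_n.$$

Lemma 1, applied to $(\|P_L(x_n-u)\|-\delta)^+$, gives

$$\|P_L(z-u)\|\le\delta \tag{7}$$

for every weak cluster point $z$. If $F$ is affine, then $F=L$ and $z=P_F(u+P_L(z-u))$, so $K(F)\le1$.

**Step 2:** If $\Sigma$ is compact, $A$ can be replaced by $N_F$.

The vectors $r_n=y_n-P_Fy_n$ lie in a fixed multiple of $\Sigma$, since they are bounded and $\sigma(r_n)=\langle r_n,P_Fy_n\rangle$. Along any subsequence on which $r_n$ converges strongly and $y_n\rightharpoonup y\in F$, we have $\|r_n\|^2\le\langle r_n,y_n-y\rangle\to0$. Thus $r_n\to0$.

Fix $\delta'>\delta$, and choose $n_0$ such that $\|w_n\|\le\delta'$ for $n\ge n_0$. Starting from $p_{n_0}=P_Fu$, define $p_{n+1}\in F$ and $\nu_n\in N_F(p_{n+1})$ by

$$(1-\alpha_n)p_n+\alpha_n(u+w_n)=p_{n+1}+\alpha_n\nu_n. \tag{8}$$

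The sequence $\{p_n\}$ is bounded, and $\|\nu_n\|\le\|u+w_n-p_n\|\le M$ for some $M$. Moreover,

$$y_{n+1}-p_{n+1}=(1-\alpha_n)(y_n-p_n)-(x_{n+1}-y_{n+1})+\alpha_n\nu_n.$$

Take the scalar product with $y_{n+1}-p_{n+1}$. Using (5) and $\langle\nu_n,y_{n+1}-p_{n+1}\rangle\le M\|r_{n+1}\|$, we obtain

$$\|y_{n+1}-p_{n+1}\|^2\le(1-\alpha_n)\|y_n-p_n\|^2+2\alpha_nM\|r_{n+1}\|.$$

By Lemma 1, $y_n-p_n\to0$.

Put $g_{n_0}=0$ and $g_{n+1}=p_{n+1}-u+\nu_n$. Then (8) reads

$$p_{n+1}-p_n=h_n(w_n-g_{n+1}),\qquad u+g_n-p_n\in N_F(p_n). \tag{9}$$

**Step 3:** The case where $L$ has finite codimension $d\ge1$.

Step 2 applies, because $\Sigma\subset L^\perp$. Let $\pi$ be the orthogonal projection onto $L^\perp$. We have $F=L+\pi F$, and $N_F(p)$ is the normal cone to $\pi F$ at $\pi p$ within $L^\perp$. Apply $\pi$ to (9) and use Lemma 2 with $\phi=\frac12\|\cdot-\pi u\|^2+\iota_{\pi F}$. This gives $\|\pi g_n\|^2\le(1+4^{8d+2})\delta'^2$.

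Given a weak cluster point $z$, take a subsequence on which $\pi p_n\to\pi z$ and $\pi g_n\to g$. Then $\pi(u-z)+g\in N_F(z)$, which means that

$$z=P_F\big(u+g+P_L(z-u)\big).$$

Using (7) and letting $\delta'\downarrow\delta$, we get $K(F)^2\le2+4^{8d+2}$. This proves (a).

**Step 4:** The case where $F$ is not affine and $\Sigma$ is not compact.

The errors will be stored in weakly null directions and then released by a single resolvent.

Choose $b_j\in\Sigma$ with $b_j\rightharpoonup b$ and $\|b_j-b\|\to c>0$. By projecting onto $F$ a point of its affine hull that is not in $F$, we find $p,q\in F$ and a unit vector $a\in N_F(q)$ with $\langle a,p-q\rangle<0$. For $M>0$ let

$$z=P_F(q-b-Ma),\qquad\nu=q-b-Ma-z\in N_F(z).$$

From $\langle\nu,p-z\rangle\le0$ we get

$$M\langle a,z-p\rangle\le\langle z-q+b,p-z\rangle\le\tfrac14\|p-q+b\|^2.$$

We can therefore fix $M$ so that $\langle a,z-q\rangle<0$.

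Let $\kappa_j=\langle b_j-b,a\rangle$ and $\eta_j=b_j-b-\kappa_ja$. Then $\kappa_j\to0$, $\eta_j\perp a$, $\eta_j\rightharpoonup0$ and $\|\eta_j\|\to c$. For $T>0$ set

$$s_j=q+(T+1)\eta_j,\qquad s_j'=z+T\eta_j.$$

Their difference is

$$s_j-s_j'=q-z+\eta_j=b_j+(M-\kappa_j)a+\nu.$$

Consequently, for large $j$ and all $x\in F$,

$$\langle s_j-s_j',x-s_j'\rangle\le1+\|z\|+2M\|q-z\|-T\langle q-z+\eta_j,\eta_j\rangle.$$

The last scalar product tends to $c^2$. Fix $T$ so that the right-hand side is eventually below $-1$. Since $s_k\rightharpoonup q\in F$ and $s_k'\rightharpoonup z\in F$, we may pass to a subsequence such that

$$\langle s_j-s_j',x-s_j'\rangle\le0\quad\text{for all }x\in F\cup\{s_k,s_k':k>j\}. \tag{10}$$

Let $E_j$ be the closed convex hull of $F\cup\{s_k,s_k':k\ge j\}$, and $E_j'$ that of $E_{j+1}\cup\{s_j'\}$. Then $E_j\supset E_j'\supset E_{j+1}$, and $P_{E_j'}s_j=s_j'$ by (10). Also $\bigcap E_j=F$, because a hyperplane strictly separating a point from $F$ separates it from $s_k$ and $s_k'$ for all large $k$.

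Take $u=q+Da$ with $D>0$, and consider the iteration

$$a_0=p_0=0,\qquad a_{n+1}=(1-\alpha_n)p_n+\alpha_n(u+w_n),\qquad p_{n+1}=P_{C_{n+1}}a_{n+1}.$$

We put $C_0=E_1$ and choose the other data in rounds $j=1,2,\dots$. Throughout round $j$ let $w_n=s_j-q$. At first take $C_{n+1}=E_j$. Since $u+w_n-s_j=Da\in N_{E_j}(s_j)$,

$$\|p_{n+1}-s_j\|\le(1-\alpha_n)\|p_n-s_j\|.$$

Once this distance is below $1/j$, end the round with one step using $E_j'$. The resulting point differs from $s_j'$ by $o(1)$, so $z$ is a weak cluster point of $\{p_n\}$.

Now apply Lemma 3 with $\varepsilon_0=1$ and $\varepsilon_{n+1}=\alpha_n^2$. The corresponding sequence (4) satisfies

$$\|y_{n+1}-p_{n+1}\|\le(1-\alpha_n)\|y_n-p_n\|+\alpha_n^2,$$

so it too has $z$ as a weak cluster point. Condition (3) holds with $\delta=(T+1)c$. If $P_Fu'=z$, then $\langle u'-z,q-z\rangle\le0$, whence

$$\|u'-u\|\,\|q-z\|\ge\langle u-z,q-z\rangle\ge D\langle a,q-z\rangle.$$

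Neither $z$ nor $\delta$ depends on $D$. Letting $D\to\infty$ gives $K(F)=\infty$.

**Step 5:** The case where $\Sigma$ is compact but $B$ is not locally compact.

Here $A=N_F$. The anchor will have $m$ nearly orthogonal components, which the errors cancel one at a time on different time scales.

The seminorm $|x|_\Sigma=\sup_{b\in\Sigma}|\langle b,x\rangle|$ tends to zero along weakly null sequences, and

$$|\langle\nu,x\rangle|\le(\|\nu\|+\sigma(\nu))\,|x|_\Sigma\quad\text{whenever }\sigma(\nu)<\infty. \tag{11}$$

By the hypothesis on $B$, there are $b_k$ with $\sigma(b_k)<\infty$, $b_k\rightharpoonup b\in B$ and $\|b_k-b\|\to1$. Fix $m\ge2$, put $M=m(\|b\|+2)+2$, and choose $b'$ with $\sigma(b')<\infty$ and $\|b'-b\|\le1/m$.

We select $m$ terms of the sequence, relabel them $b_1,\dots,b_m$, and write $\eta_j=b_j-b$ and $\eta=\sum_j\eta_j$. For $0\le i\le m$ put

$$c_i=\sum_{j\le i}b_j+(m-i)b',\qquad f_i=\sum_{j\ge i+2}\eta_j,\qquad\Lambda_i=2M+2\sigma(c_i).$$

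The number $S_j=\Lambda_0+\dots+\Lambda_{j-1}$ is known before $b_j$ is selected. Choosing the terms successively far enough along the sequence, we can arrange that

$$\|\eta_j\|\le2,\quad|\eta_j|_\Sigma\le\frac1{10mMS_j},\quad\|\eta\|^2\ge m-1,\quad|\langle mb,\eta\rangle|\le1. \tag{12}$$

Let $a=c_m=mb+\eta$. Then $\|c_i+f_i-a\|\le3$, and both $\|c_i\|$ and $\|c_i+f_i\|$ are at most $M-1$. On the compact convex set

$$X=\Big\{\sum_j\tau_j\eta_j:0\le\tau_j\le5S_j\Big\}$$

we have $|\cdot|_\Sigma\le\frac12$. Put $\lambda=2\max_i\Lambda_i+\max_{\xi\in X}\|\xi\|$ and $u=\lambda a$.

Along with $y=y_n\in F$ we carry an auxiliary vector $\xi$. Write $r=y-\xi$, $\hat r=r/\max\{1,\|r\|\}$ and $h=\lambda\alpha_n$. A *step of type $i$* is

$$y^+=P_F\big(y+h(c_i+f_i-\hat r)\big),\qquad\xi^+=\xi+hf_i.$$

This is (4) with $w_n=y+\lambda(c_i+f_i-\hat r-a)$. Finitely many errors do not affect (3), so we may start from $y=0$ at an index beyond which $h\le1$.

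In such a step $r^+=r-h\hat r+h(c_i-\nu)$, where $\nu\in N_F(y^+)$ and $\|\nu\|\le M$. Suppose that $\xi^+\in X$. By (11) and $\langle\nu,y^+\rangle=\sigma(\nu)$,

$$\langle c_i,r^+\rangle\le M+2\sigma(c_i),\qquad-\langle\nu,r^+\rangle\le M.$$

Hence $\|r^+\|^2\le\|r-h\hat r\|\,\|r^+\|+h\Lambda_i$, which implies

$$\|r^+\|\le\max\{2\Lambda_i,\ \|r\|-h/2\}. \tag{13}$$

Repeat the following cycle indefinitely. Reset $\xi=0$. Then, for $i=m,m-1,\dots,0$, make steps of type $i$ (at least one) until $\|r\|\le2\Lambda_i$.

Stage $i<m$ begins with $\|r\|\le2\Lambda_{i+1}$. If (13) has held so far, the values of $h$ already used in this stage add up to at most $4\Lambda_{i+1}$ before any step, and to at most $5\Lambda_{i+1}$ after it. Since $\eta_j$ occurs in $f_i$ only for $i\le j-2$, it follows that $\xi^+\in X$. By induction, (13) holds at every step. Thus every stage terminates and $\|y_n\|\le\lambda$ throughout, so (3) holds with $\delta=5\lambda$.

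The endpoints of the cycles have a weak cluster point $z=\xi+r$ with $\xi\in X$ and $\|r\|\le2\Lambda_0$. Let $\nu$ be the projection of $a$ onto the cone $N_F(z)$. Then $\|\nu\|\le M$ and

$$\sigma(\nu)=\langle\nu,z\rangle\le2\Lambda_0M+\tfrac12(M+\sigma(\nu)),$$

so $\|\nu\|+\sigma(\nu)\le5\Lambda_0M$. By (11) and (12), $|\langle\nu,\eta\rangle|\le\frac12$, and hence $\langle a-\nu,\eta\rangle\ge\|\eta\|^2-2$. Therefore

$$\Delta(u,z)\ge\lambda\|a-\nu\|-\|z\|\ge\lambda(\sqrt{m-1}-3).$$

Since $m$ is arbitrary, $K(F)=\infty$. □

The exponential growth in part (a) is unavoidable. Errors exponentially smaller than $\alpha_n\operatorname{dist}(u,F)$ can even produce cluster points in the interior of $F$.

**Theorem 2** *For each $d\ge2$ there are a closed convex cone $F\subset\mathbb R^d$ and an anchor $u$ with $\operatorname{dist}(u,F)\ge2^{(d-3)/8}$ that have the following property. For $A=N_F$ and every $\delta>1$, some sequence generated by (1) under (2) and (3) has a cluster point in the interior of $F$. Consequently,*

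$$2^{(d-3)/8}\le\sup_{F\subset\mathbb R^d}K(F)\le2^{8d+3}.$$

*Proof* An interior point is the projection of no anchor but itself. So the last assertion follows from the first and Theorem 1.

**Step 1:** A doubling construction.

For $m\ge0$ we construct a compact set $S\subset\mathbb R^{2m+1}$, containing $0$ and a point $b$ with $\|b\|^2=2^m$, such that:

(i) $|\langle y,y'\rangle|\le\|y\|^2$ for all $y,y'\in S$;

(ii) $\|y\|\le\|b\|$ and $\langle y,b\rangle\ge0$ for all $y\in S$;

(iii) one can go from $0$ to $b$ by finitely many circular arcs in $S$ and jumps $y\to y'$ between points of $S$, where each jump has $\|y'-y\|=1$ and $y'-y\perp y$.

For $m=0$ take $S=\{0,1\}$. Given $S$ and $b$, put $T=\|b\|^2$. Choose $c$ and $b'$ along two new coordinate axes, with $\|c\|^2=T$ and $\|b'\|^2=2T$. Writing $\operatorname{arc}(p,q)=\{p\cos t+q\sin t:0\le t\le\pi/2\}$, let

$$S'=S\cup\operatorname{arc}(b,c)\cup(c-S)\cup\operatorname{arc}(c-b,b').$$

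Properties (ii) and (iii) for $S'$ and $b'$ are immediate. Norms do not decrease from one piece to the next, so it suffices to check (i) when $y'$ is in the same piece as $y$ or in a later one.

Within one piece, use the induction hypothesis or the Cauchy–Schwarz inequality. If $y\in S$, note that the projection of $y'$ onto $\mathbb R^{2m+1}$ is $ty''$ with $|t|\le1$ and $y''\in S$. If $y$ is on the first arc and $y'=c-y''$ with $y''\in S$, then

$$\langle y,y'\rangle=T\sin t-\langle b,y''\rangle\cos t$$

is a difference of two numbers in $[0,T]$. Finally, if $y'$ is on the last arc and $y$ is in an earlier piece, then $|\langle y,y'\rangle|\le|\langle y,c-b\rangle|\le\|y\|^2$ by the preceding cases.

**Step 2:** The cone and a path in it.

Take $m=\lfloor d/2\rfloor-1$, so that $S\subset\mathbb R^{d-1}$. Put $D=2^{m/4}$, $a=(0,D)\in\mathbb R^{d-1}\times\mathbb R$ and $u=-a$. The inverse stereographic projection

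$$\Pi(y)=\frac{D^2}{D^2+\|y\|^2}\Big(y,\frac{\|y\|^2}D\Big)$$

is nonexpansive, because

$$\|\Pi(y)-\Pi(y')\|^2=\frac{D^4\|y-y'\|^2}{(D^2+\|y\|^2)(D^2+\|y'\|^2)}.$$

The vector $a-\Pi(y)$ is a positive multiple of $(-y,D)$. Define

$$F=\{v:\langle v,a-\Pi(y)\rangle\ge0\text{ for all }y\in S\}.$$

Since $S$ is bounded, $a$ is interior to $F$. Since $0\in S$, we have $P_Fu=0$ and $\operatorname{dist}(u,F)=D\ge2^{(d-3)/8}$.

The number $\langle\Pi(y),a-\Pi(y')\rangle$ is a positive multiple of $\|y\|^2-\langle y,y'\rangle$. Hence $\Pi(S)\subset F$ by (i), and $u+v\in N_F(v)$ for every $v\in\Pi(S)$. For a jump $y\to y'$, the vector $u+\Pi(y')$ is normal to $F$ along the whole segment $[\Pi(y),\Pi(y')]$, whose length is at most $1$. Also $\|a-\Pi(b)\|\le D^2/\|b\|=1$.

Join the images of the arcs in (iii), the segments corresponding to the jumps, and the segment $[\Pi(b),a]$. This gives a $1$-Lipschitz path $\gamma:[0,\ell]\to F$ from $0$ to $a$ such that

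$$\operatorname{dist}(u+v,N_F(v))\le1\quad\text{for all }v\in\gamma([0,\ell]). \tag{14}$$

**Step 3:** The errors.

Let $\kappa=(\delta-1)/(1+\ell)$ and $s_0=e^{-\ell/\kappa}$, and put $\Gamma(s)=\gamma(-\kappa\log\max\{s,s_0\})$ for $0\le s\le1$. Then $\Gamma(1)=0$, $\Gamma(s_0)=a$, and

$$s\,\frac{\|\Gamma(s)-\Gamma(s')\|}{s-s'}\le\kappa\Big(1+\frac{s-s'}{s_0}\Big),\qquad0\le s'<s\le1. \tag{15}$$

Split the indices into consecutive blocks $n_j\le n<n_{j+1}$ on which the sums $T_j$ of the $h_n$ tend to $\kappa$. For $n_j\le n\le n_{j+1}$ define, relative to this block,

$$t_n=\sum_{n\le k<n_{j+1}}h_k,\qquad v_n=\Gamma(t_n/T_j),\qquad y_n=t_nv_n.$$

The definitions of $y_n$ are consistent, since $y_n=0$ at both ends of each block.

By (14) there is $\nu_n\in N_F(v_{n+1})\subset N_F(y_{n+1})$ with $\|\nu_n-u-v_{n+1}\|\le1$. Set

$$\begin{aligned}w_n&=\frac{y_{n+1}-y_n}{h_n}+y_{n+1}+\nu_n-u\\&=(\nu_n-u-v_{n+1})+t_n\frac{v_{n+1}-v_n}{h_n}+y_{n+1}.\end{aligned}$$

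The first expression gives $(1-\alpha_n)y_n+\alpha_n(u+w_n)=y_{n+1}+\alpha_n\nu_n$, so (4) holds with $A=N_F$. The second, together with (15), gives $\limsup\|w_n\|\le1+\kappa+\kappa\ell=\delta$. Choosing one index in each block so that $t_n/T_j\to s_0$, we obtain the interior cluster point $\kappa s_0a$. □

## 3 Concluding remarks

The cone $B$ fails to be locally compact when the affine hull of $F$ lies in a closed affine subspace of infinite codimension, or when $F$ is the positive cone of $\ell^2$ or $L^2(0,1)$. When $B$ is a subspace, the two parts of Theorem 1 leave no gap.

**Corollary 1** *Let $F$ be bounded or centrally symmetric. Then $K(F)<\infty$ if and only if $F$ is affine or $L$ has finite codimension. In particular, for a bounded $F$ with more than one point, $K(F)<\infty$ if and only if $\dim H<\infty$.*

*Proof* In both cases $B$ is a subspace, so $B=L^\perp$. It is locally compact exactly when it is finite dimensional. □

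One may also measure $z$ by its performance in the problem of minimizing $\|\cdot-u\|$ over $F$. The forward estimate bounds the loss by $\delta$. The next result says, for every zero set, whether the loss in squared distance is always at most $\delta^2$.

**Corollary 2** *The inequality*

$$\|z-u\|^2\le\operatorname{dist}(u,F)^2+\delta^2$$

*holds for all data and weak cluster points admitted in the definition of $K(F)$ if and only if $F$ is affine or $\Sigma$ is compact. Otherwise it fails even with any constant in front of $\delta^2$.*

*Proof* For affine $F$ use (7). If $\Sigma$ is compact, let $\phi=\frac12\|\cdot-u\|^2+\iota_F$. By strong convexity and (9),

$$\phi(p_{n+1})-\min\phi\le\tfrac12\|g_{n+1}\|^2,$$

$$\phi(p_{n+1})-\phi(p_n)\le h_n\|g_{n+1}\|(\delta'-\|g_{n+1}\|).$$

Induction gives $\phi(p_n)-\min\phi\le\delta'^2/2$. Now use weak lower semicontinuity and let $\delta'\downarrow\delta$.

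In the remaining case, Step 4 of the proof of Theorem 1 gives $\|z-u\|^2-\operatorname{dist}(u,F)^2\ge2D\langle a,q-z\rangle$, which is unbounded while $\delta$ stays fixed. □

The role of the ambient space is already visible in convex minimization. Let $F=\{tf:t\ge0\}$ with $\|f\|=1$, and let $u=-f$. If $\dim H<\infty$ and $\delta<1$, take $\delta'<1$ in (8). Then $p_n=0$, so $x_n\to P_Fu=0$ for every $A$ with this zero set.

If $\dim H=\infty$, take orthonormal vectors $f_j\perp f$. The points $s_j=\delta f_j$ and $s_j'=\frac\delta2(f+f_j)$ satisfy (10), and the construction following (10) applies with $q=0$, $a=-f$ and $D=1$. So for every $\delta>0$, a suitable convex function and suitable $\beta_n$ and $e_n$ produce the weak cluster point $\frac\delta2f$. Its backward error exceeds $1$, however small $\delta$ is.

The positive results remain valid if $\beta_n\to\infty$ is weakened to $\inf\beta_n>0$. The former was used only to ensure that $v_n=(x_n-y_n)/\beta_n\to0$. Under the latter, monotonicity and (5) give

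$$\|v_{n+1}\|\le\|v_n\|+O(\alpha_n),\qquad\beta_n^2\|v_n\|^2\le\|x_n\|^2-\|x_{n+1}\|^2+O(\alpha_n).$$

Summing over the last $N$ indices yields $\limsup\|v_n\|^2\le C/N$ with $C$ independent of $N$, so again $v_n\to0$.

Two matters are left open. The bases of the exponentials in Theorem 2 do not match. Also, Theorem 1 does not cover a barrier cone that is locally compact but infinite dimensional, as happens for the epigraph of the support function of an infinite dimensional compact set. Such zero sets satisfy the estimate of Corollary 2. Can one of them have $K(F)<\infty$?
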